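# Low Rank Approximation with Banded Data Patterns Is Hard to Approximate from Rank Three On

Claude

*Autonomous unpublished manuscript*

**Abstract.** When points are tracked through a video, the observed entries of the measurement matrix form a band. Without noise, a low rank completion can be assembled from overlapping blocks, and it is natural to hope that the same structure makes least squares fitting tractable. In this paper we show that in the worst case it does not. For every fixed rank $r\ge3$, every fixed half-width $w\ge r$ and every $\gamma>0$, it is NP-hard to approximate the error of the best rank $r$ fit within a factor $2^{L^{1-\gamma}}$, where $L$ is the bit length of the data. The smallest case is rank three on seven diagonals.

For $w\ge 2r$ the problem remains equally hard if the solution may have rank $(1+c)r$, for a small absolute constant $c>0$. In contrast, for fixed $r$ and $w$, a matrix of rank $2r$ that matches the optimal rank $r$ error to any accuracy can be found in polynomial time. The hardness is of the weak kind: our instances have entries with polynomially many bits.

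## 1 Band Patterns and Computational Complexity

Fitting a low rank matrix to incomplete measurements is a basic step in structure from motion, where an affine camera model gives rank three or four [17,9]. A point is typically seen during one run of consecutive frames. The simplest model of this is a band of half-width $w$, which leads to the problem

$$\operatorname{opt}_r(M)=\inf_{\operatorname{rank}(X)\le r}\|X-M\|_w^2,\qquad \|E\|_w^2=\sum_{|i-j|\le w}E_{ij}^2, \tag{1}$$

and to the trade-off formulation

$$\inf_X\ \mu\operatorname{rank}(X)+\|X-M\|_w^2 . \tag{2}$$

Larsson, Olsson, Bylow and Kahl [10] observed that the nuclear norm performs badly on such patterns. They select fully observed overlapping blocks $\mathcal P_i(M)$, solve a convex relaxation of

$$\min_X\ \sum_i \mu\operatorname{rank}(\mathcal P_i(X))+\|\mathcal P_i(X-M)\|_F^2 , \tag{3}$$

and glue the blocks together. This works well in their experiments. It leaves open whether any efficient method can be guaranteed to come close to (1).

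For arbitrary patterns the answer is known to be negative. Exact completion to rank three is NP-hard [13], least squares fitting is NP-hard already for rank one [6], and there are hardness results that allow a larger output rank [7,4]. These reductions encode a graph in the pattern of missing entries. A band of fixed width has no room for a graph, and its noiseless completion problem is well understood [18], [10, Lemma 1].

On the algorithmic side, [1] treats Young patterns in the spectral norm. The relative error schemes of [14] require a mask of small rank, which excludes long bands. In [11] structured masks are handled with an additive error and an increased rank. To our knowledge it was not known whether (1) is NP-hard even to solve exactly. Our main result is that it admits essentially no approximation.

**Theorem 1.** *Fix integers $w\ge r\ge3$ and a number $\gamma>0$. Given rational data $M$ on a band of half-width $w$, with total bit length $L$, it is NP-hard to distinguish between the following cases.*

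*(i) Some real $X$ of rank at most $r$ has $\|X-M\|_w\le 1$.*

*(ii) Every real $X$ of rank at most $r$ has $\|X-M\|_w\ge 2^{L^{1-\gamma}}$.*

The factor is close to the largest one possible. If some fully observed minor of order $r+1$ is nonzero, then $\operatorname{opt}_r(M)\ge2^{-O(L)}$, and $X=0$ is already within a factor $2^{O(L)}$ of the optimum.

Since the gap exceeds every polynomial, the theorem also holds if the observed residual is measured in the $\ell_1$, maximum or spectral norm. Inserting zero rows shows that it holds for measurement matrices with two rows per frame and tracks of at most $2r+1$ frames.

A relaxation may return a rank that is slightly too large. Our next two results determine, up to a constant factor, how much extra rank is needed.

**Theorem 2.** *For fixed $r\ge3$ and $w\ge2r$, Theorem 1 remains true if the rank bound in (ii) is replaced by $(1+10^{-5})r$.*

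**Proposition 1.** *For fixed $r$ and $w$, a matrix $X$ of rank at most $2r$ with $\|X-M\|_w^2\le\operatorname{opt}_r(M)+\tau$ can be computed in time polynomial in $L$ and $\log(1/\tau)$.*

For the formulations (2) and (3) we obtain the following.

**Corollary 1.** *For fixed $w\ge3$ and $\gamma>0$, problem (2) is NP-hard to approximate within $4/3-\gamma$, and it can be approximated within $2+\gamma$ in polynomial time. Solving (3) exactly is NP-hard when the blocks are the contiguous principal $4\times4$ submatrices.*

The earlier arguments closest to ours are those of Saxe [16] for distance geometry on a cycle, and of Bienstock and Muñoz [3] for polynomial optimization with bounded treewidth. From them we take the idea of passing a partial sum along a chain of equations with two branches each. There the equations are exact constraints supplied with the input. In (1) every observation has the same weight, and any of them may be violated. The main task is therefore to create nearly exact constraints from the data alone, which is done in Section 2. Section 3 uses these constraints to build a branching chain in rank three, and Section 4 builds one that tolerates extra rank.

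**Notation.** Matrices are real unless stated otherwise, and $e_i$ is the $i$th coordinate vector. The *$w$-band* is the set of positions with $|i-j|\le w$. A *window* of a matrix is a principal submatrix with consecutive indices. Distances between matrices are measured in the Frobenius norm. We write $(a,b]$ for the set of integers $a<i\le b$.

## 2 Trading Rank for Linear Maps

In this section we show that $h$ units of rank can be exchanged for multiplication of the residual by two banded matrices of our choice. The idea is to put a very large matrix of rank $h$ into the data. A good fit has to spend $h$ units of rank on it. The remaining rank constraint then acts on its left and right null spaces, and these can be prescribed.

Let $n=\nu+h$ with $h\ge1$. We call an $n\times\nu$ matrix *admissible* if, for every $s$, column $s$ is supported in the rows $s,\dots,s+h$ and is nonzero in both row $s$ and row $s+h$. Given $Y,Z\in\mathbb R^{n\times\nu}$ and $C\in\mathbb R^{\nu\times\nu}$, define

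$$N(E)=Y^TEZ+C. \tag{4}$$

If $Y$ and $Z$ are admissible, the $b$-band of $N(E)$ depends only on the $(h+b)$-band of $E$.

**Lemma 1.** *Let $Y,Z$ be admissible, and let the entries of $Y,Z,C$ be rational with numerators and denominators bounded by $2^B$. Let $0\le b<\nu$ and $w=h+b$. One can compute in polynomial time a rational $n\times n$ matrix $M$, of bit length $B\cdot\operatorname{poly}(n)$, such that the following holds for every $\rho\ge0$.*

*(a) Suppose that $E$ is supported on the $w$-band, and that $N(E)$ agrees on the $b$-band with a matrix $G$ of rank at most $\rho$. If the entries of $E$ and $G$ are bounded by $2^B$, then some $X$ of rank at most $h+\rho$ has $\|X-M\|_w\le\|E\|_F+1$.*

*(b) Suppose that $\|X-M\|_w\le2^B$, and let $E$ be the $w$-band part of $X-M$. If the window of $X$ on $s,\dots,s+w$ has rank at most $h+\rho$, then the window of $N(E)$ on $s,\dots,s+b$ is within $2^{-B}$ of a matrix of rank at most $\rho$.*

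*Proof.* An admissible matrix has full column rank. Let $U,V\in\mathbb Q^{n\times h}$ be bases of $\ker Y^T$ and $\ker Z^T$. The equation $Y^Tu=0$ is a recurrence of order $h$ that can be run in both directions. Hence any $h$ consecutive rows of $U$ are independent, and the same holds for $V$.

Put $Y'=Y(Y^TY)^{-1}$ and $Z'=Z(Z^TZ)^{-1}$, and let

$$M=H\,UV^T+Y'CZ'^T \tag{5}$$

for a large integer $H$. We call a quantity *moderate* if it has a bound $2^{B\cdot\operatorname{poly}(n)}$ that does not involve $H$. By Cramer's rule, the bases and inverses computed from $Y$ and $Z$ in this proof can be taken to have bit length $B\cdot\operatorname{poly}(n)$. In particular they are moderate.

For (a), we first extend $E$ outside the $w$-band to a matrix $\hat E$ with $N(\hat E)=G$. Consider the equation in position $(s,t)$ with $t-s>b$. It contains the unknown $\hat E_{s,t+h}$ with the nonzero coefficient $Y_{ss}Z_{t+h,t}$. Its other entries lie in the $w$-band or on superdiagonals closer to the main diagonal. We can therefore solve these equations one diagonal at a time. The positions with $s-t>b$ are symmetric, and the resulting $\hat E$ is moderate.

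The matrix $F=\hat E+Y'(C-G)Z'^T$ satisfies $Y^TFZ=0$. If $\Pi_U$ and $\Pi_V$ are the orthogonal projections onto the ranges of $U$ and $V$, this gives

$$F=\Pi_UF+(I-\Pi_U)F\,\Pi_V=UV_1^T+U_1V^T$$

with moderate $U_1,V_1$. Now set

$$X=H\,(U+U_1/H)(V+V_1/H)^T+Y'GZ'^T=M+\hat E+U_1V_1^T/H. \tag{6}$$

The rank of $X$ is at most $h+\rho$, and the last term has norm at most one for large $H$.

For (b), let $\bar X$ be the given window of $X$. Let $\bar U,\bar V$ consist of the rows $s,\dots,s+w$ of $U,V$. Let $\bar Y,\bar Z$ consist of the same rows and the columns $s,\dots,s+b$ of $Y,Z$. These columns vanish in all other rows, so $\bar Y^T\bar U=0$ and $\bar Z^T\bar V=0$.

With $\tilde U=\bar U(\bar U^T\bar U)^{-1}$ and $\tilde V=\bar V(\bar V^T\bar V)^{-1}$ we get

$$[\tilde U\ \ \bar Y]^T\,\bar X\,[\tilde V\ \ \bar Z]=\begin{bmatrix}HI+F_{11}&F_{12}\\F_{21}&\bar N\end{bmatrix}, \tag{7}$$

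where $\bar N$ is the window of $N(E)$. All entries of $\bar X$ are observed, so the $F_{ij}$ are moderate. For large $H$ the upper left block is invertible. Its Schur complement $\bar N-F_{21}(HI+F_{11})^{-1}F_{12}$ then has rank at most $\rho$ and is within $2^{-B}$ of $\bar N$.

In both parts it is enough to take $H=2^{B\cdot\operatorname{poly}(n)}$ with a sufficiently large fixed polynomial. □

Note that the columns of $Y$ and $Z$ may be almost linearly dependent. A bounded residual then gives almost exact affine relations between the entries of $N(E)$. In particular, the same variable can be made to appear in several positions.

## 3 A Chain of Two by Two Blocks

Next we prove Theorem 1. We begin with $w=r$ and apply Lemma 1 with $h=r-1\ge2$ and $b=\rho=1$. The relevant part of $N(E)$ is then tridiagonal, and its $2\times2$ windows are required to be singular.

We reduce from Product Partition, which is NP-complete [12]. The input consists of positive integers $a_1,\dots,a_K$, and the question is whether

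$$\prod_{k=1}^K a_k^{\theta_k}=1\quad\text{for some }\theta\in\{\pm1\}^K. \tag{8}$$

Let $S$ be the size of this input, and put

$$A=\prod_k a_k,\quad q=2A,\quad T_0=100KA^2,\quad T=2^\ell,\quad \delta=T^{-12},\quad \varepsilon=\delta^6 .$$

Here $\ell$ is any integer exceeding a sufficiently large fixed polynomial in $S$.

### 3.1 Constructing the Chain

Let $\nu=10K+1$. We first describe columns $y_s,z_s$ and a matrix $C$ without regard to admissibility, and denote the resulting map (4) by $N_0$. Let $d_s$ be the diagonal entries of $N_0(E)$. By *block $s$* we mean its window on $s,s+1$.

The chain has $K$ stages, and Table 1 shows stage $k$. All indices of $y,z,e,d$ and $E$ within this stage are to be increased by $10(k-1)$. The diagonal of $C$ is zero except at the two ends of the chain. Note that $y_s$ and $z_s$ are supported in the rows $s,s+1,s+2$.

**Table 1.** One stage of the chain. The index $11$ is the first index of the next stage.

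| $s$ | $y_s$ | $z_s$ | $d_s=y_s^TEz_s$ | equation of block $s$ |
|---|---|---|---|---|
| 1 | $e_3$ | $e_2$ | $E_{3,2}$ | $d_2=a_kd_1-2a_k$ |
| 2 | $e_3$ | $e_4$ | $E_{3,4}$ | $d_3=2d_2+1$ |
| 3 | $e_3+e_5/\delta$ | $e_4$ | $E_{3,4}+E_{5,4}/\delta$ | see (10) |
| 4 | $e_5/\delta$ | $e_4+\delta e_5$ | $E_{5,4}/\delta+E_{5,5}$ | $d_5=d_4+1$ |
| 5 | $e_5/\delta$ | $\delta e_7$ | $E_{5,7}$ | $d_6=d_5+1$ |
| 6 | $e_8/\delta$ | $\delta e_7$ | $E_{8,7}$ | $d_7=d_6-2$ |
| 7 | $e_8/\delta$ | $e_9+\delta e_8$ | $E_{8,9}/\delta+E_{8,8}$ | see (11) |
| 8 | $e_{10}+e_8/\delta$ | $e_9$ | $E_{10,9}+E_{8,9}/\delta$ | $d_9=d_8/2-1/2$ |
| 9 | $e_{10}$ | $e_9$ | $E_{10,9}$ | $d_{10}=d_9+1$ |
| 10 | $e_{10}$ | $e_{12}$ | $E_{10,12}$ | $d_{11}=d_{10}+1$ |

*Linear blocks.* For $s\ne3,7$ we have $y_s=y_{s+1}$ or $z_s=z_{s+1}$. Before $C$ is added, the off-diagonal entries of block $s$ are therefore $d_s$ and $d_{s+1}$ in some order. The desired equation has the form $d_{s+1}=\alpha d_s+\beta$ with $\alpha,\beta\neq0$. We let $C$ add $\beta/\alpha$ to the off-diagonal copy of $d_s$, and $-\beta$ to that of $d_{s+1}$. The determinant becomes

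$$d_sd_{s+1}-(d_s+\beta/\alpha)(d_{s+1}-\beta)=-\frac\beta\alpha\,(d_{s+1}-\alpha d_s-\beta). \tag{9}$$

In all cases $1/2\le|\beta/\alpha|\le2$.

*Quadratic blocks.* We set $C_{3,4}=C_{8,7}=1$ and $C_{4,3}=C_{7,8}=0$. Since $y_3=y_2+y_4$, $z_3=z_2$ and $z_4=z_2+\delta e_5$, the determinant of block 3 is

$$\det\begin{bmatrix}d_3&d_2+d_4+1+\delta E_{3,5}\\ d_3-d_2&d_4\end{bmatrix}=d_2d_4-(d_3-d_2)(d_2+1+\delta E_{3,5}). \tag{10}$$

In the same way, block 7 gives

$$\det\begin{bmatrix}d_7&d_8-d_9\\ d_9+d_7+1+\delta E_{10,8}&d_8\end{bmatrix}=d_9d_7-(d_8-d_9)(d_9+1+\delta E_{10,8}). \tag{11}$$

*The ends.* In the first stage we replace $z_1$ by $\delta e_2$, and we add $q+2$ to $C_{1,1}$ and $C_{2,1}$. For the last index we set $y_\nu=\delta e_{\nu+2}$ and $z_\nu=z_{\nu-1}=e_{\nu+1}$, and we add $q+2$ to $C_{\nu,\nu-1}$ and $C_{\nu,\nu}$. Then (9) remains valid, and

$$d_1=q+2+\delta E_{3,2},\qquad d_\nu=q+2+\delta E_{\nu+2,\nu+1}. \tag{12}$$

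To see what the chain does, ignore the terms with $\delta$ in (10)–(12). Write $x_k$ and $x_k'$ for the variables $d_2$ and $d_9$ of stage $k$. After the other variables are eliminated, singularity of all blocks means that

$$x_0'=q,\qquad x_k=a_kx_{k-1}',\qquad x_k+\frac1{x_k}=x_k'+\frac1{x_k'},\qquad x_K'=q. \tag{13}$$

The third equation says that $x_k'=x_k^{\sigma_k}$ for a sign $\sigma_k$. With $\theta_k=\sigma_k\sigma_{k+1}\cdots\sigma_K$ we obtain

$$x_K'=q^{\theta_1}\prod_k a_k^{\theta_k}. \tag{14}$$

Every sign vector $\theta$ arises in this way. If $\theta_1=-1$, then (14) is at most $1/2$. Since the solutions of (8) come in pairs $\pm\theta$, the system (13) is solvable exactly when (8) is.

Finally we make the columns admissible. Whenever $y_s$ or $z_s$ has a zero in row $s$ or row $s+h$, we replace this zero by $\varepsilon$. Let $N$ be the resulting map, and let $M$ be given by Lemma 1 with $2^{-B}=\varepsilon$. For $\|E\|_F\le T$ we have, entry by entry,

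$$N_0(E)=O(T/\delta),\qquad N(E)-N_0(E)=O(\varepsilon T/\delta). \tag{15}$$

### 3.2 From a Partition to a Fit

**Lemma 2.** *If (8) holds, then some $X$ of rank at most $r$ has $\|X-M\|_w\le T_0$.*

*Proof.* We let $E$ be supported on the entries that occur in the fourth column of Table 1 and in (12), and we set $E_{3,2}=0$ in the first stage. Such a matrix is an affine function $E(d)$ of $d=(d_2,\dots,d_\nu)$, and $d$ can be chosen freely.

Let $\Phi_0(d),\Phi(d)\in\mathbb R^{10K}$ be the vectors of block determinants of $N_0(E(d))$ and $N(E(d))$. The entries $E_{3,5}$ and $E_{10,8}$ vanish in every stage, so $\Phi_0$ is a quadratic map that does not depend on $T$.

A solution of (13) gives a zero $d^*$ of $\Phi_0$. For each of the numbers $x_k,x_k'$, either it or its inverse lies in $[2,2A^2]$. It follows that

$$1/(2A^2)\le d_s^*\le7A^2,\qquad \|E(d^*)\|_F\le70KA^2 .$$

We claim that the Jacobian $J$ of $\Phi_0$ at $d^*$ is invertible. Use the linear equation of block 8 to eliminate $d_8$ in every stage. The remaining system is triangular:

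- A linear block determines its next variable with a nonzero coefficient.
- Block 3 has derivative $x_k\ne0$ with respect to $d_4$.
- Block 7 becomes $d_9d_7-(d_9+1)^2$. Its derivative with respect to $d_9$ is $1/x_k'-x_k'\neq0$.

The entries of $J$ have bit length polynomial in $S$, so $\|J^{-1}\|\le T$ by the choice of $\ell$.

On the ball $\|d-d^*\|\le\delta^2$ we have $\|E(d)-E(d^*)\|_F\le1$. Hence (15) gives $\|\Phi-\Phi_0\|=O(K\varepsilon T^2/\delta^2)=O(T^3\delta^4)$. Moreover $\Phi_0(d)=J(d-d^*)+O(\delta^4)$. The map $d\mapsto d-J^{-1}\Phi(d)$ therefore sends the ball into itself. By Brouwer's theorem it has a fixed point, and at this point all blocks of $N=N(E(d))$ are singular.

The diagonal entries of this $N$ are at least $1/(4A^2)$, and its tridiagonal entries are $O(A^2)$. Define

$$u_1=1,\quad v_1=N_{11},\quad u_{s+1}=u_s\frac{N_{s+1,s}}{N_{ss}},\quad v_{s+1}=v_s\frac{N_{s,s+1}}{N_{ss}} .$$

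By induction, $G=uv^T$ agrees with $N$ on the three central diagonals. Its entries are at most $2^{\operatorname{poly}(S)}\le T$. Lemma 1(a) now gives $X$. □

### 3.3 From a Fit to a Partition

**Lemma 3.** *Suppose that $\|X-M\|_w\le T$ and that all windows of $X$ of order $r+1$ are singular. Then (8) holds.*

*Proof.* Let $E$ be the band part of $X-M$. By Lemma 1(b) and (15), every block of $N_0(E)$ has determinant $O(\varepsilon T^2/\delta^2)=O(\delta)$. By (9), all the linear equations in Table 1 hold up to $O(\delta)$.

Consider one stage. The numbers $x=d_2$, $x'=d_9$ and $d_5$ are entries of $E$, so they are bounded by $T$. Hence $D=d_4-2$ is $O(T)$. Inserting the linear equations into (10) and (11) gives

$$x^2-Dx+1=O(T^2\delta),\qquad x'^2-Dx'+1=O(T^2\delta). \tag{16}$$

In particular $1/x$ and $1/x'$ are $O(T)$. Multiplying the two equations by $x'$ and $x$ respectively and subtracting, we get

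$$(x-x')(xx'-1)=O(T^3\delta).$$

One of the two factors is $O(T^{3/2}\sqrt\delta)$. Therefore $x_k'=x_k^{\sigma_k}(1+O(T^{-3}))$ for some sign $\sigma_k$.

The linear equations and (12) also give $x_k=a_kx_{k-1}'(1+O(T^{-3}))$, with $x_0'=q$, and $x_K'=q(1+O(T^{-3}))$. Combining these $2K+1$ relations and using $K\le T$ yields

$$q^{\theta_1}\prod_k a_k^{\theta_k}=q\,(1+O(T^{-2})).$$

This forces $\theta_1=1$. The product is a quotient of two integers that are at most $A$, so it either equals one or differs from one by at least $1/A$. Hence it equals one. □

### 3.4 Selecting $T$ and $w$

We now divide $M$ by $T_0$. If (8) holds, case (i) of Theorem 1 follows from Lemma 2. Otherwise Lemma 3 shows that every $X$ of rank at most $r$ has $\|X-M\|_w\ge T/T_0\ge2^{\ell/2}$.

The bit length is $L\le\ell\cdot\operatorname{poly}(S)$. If $\ell$ is a sufficiently high power of $S$, then $\ell/2\ge L^{1-\gamma}$. This proves the theorem for $w=r$.

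To pass from a half-width $w$ to any $w'\ge w$, let $\phi(i)=1+\lfloor(i-1)w'/w\rfloor$. This map is strictly increasing and satisfies $\phi(i+w)=\phi(i)+w'$. Hence

$$|i-j|\le w\iff|\phi(i)-\phi(j)|\le w'. \tag{17}$$

Move $M_{ij}$ to position $(\phi(i),\phi(j))$, and fill the new rows and columns with zeros. A fit of the old data extends by zeros, and a fit of the new data can be restricted. Neither operation increases the rank or the error, and the size of the input grows by a constant factor. This completes the proof of Theorem 1. □

### 3.5 The Trade-off Formulations

We can now prove the hardness claims of Corollary 1. For (2), take $r=3$ and a large constant $\mu$. The optimal value is at most $3\mu+1$ in case (i), and at least $4\mu$ in case (ii) once $L$ is large. The ratio tends to $4/3$ as $\mu$ grows.

For (3), take the unscaled matrix $M$ with $r=w=3$, and let $\mu=5T_0^2$. There are $10K$ windows of order four, and each entry belongs to at most four of them. If (8) holds, the value of (3) is at most $30K\mu+4T_0^2<(30K+1)\mu$.

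Conversely, suppose that $X$ has a value below $(30K+1)\mu$. Then $\|X-M\|_w\le T$. No block of $N_0(E)$ is close to zero:

- In a linear block, two entries differ by $|\beta|\ge1/2$.
- In a quadratic block, the sum of the off-diagonal entries exceeds the trace by $1+O(T\delta)$.

By (15) and Lemma 1(b) with $\rho=0$, every window of $X$ of order four has rank at least three. The bound on the value then forces all of these ranks to equal three, and Lemma 3 gives (8). □

## 4 Allowing a Larger Rank

The chain of Section 3 is broken by a single extra unit of rank. To prove Theorem 2 we store each number $\lambda$ as a matrix $\lambda I$, so that it survives errors of small rank. We must also prevent such errors from accumulating along the chain.

### 4.1 Recognizing Scalar Matrices

The following lemma is proved by a standard type of dimension count.

**Lemma 4.** *For every $m$ there are integer $m\times m$ matrices $\Gamma_1,\dots,\Gamma_4$ such that every complex $m\times m$ matrix $P$ satisfies*

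$$\min_{\lambda\in\mathbb C}\operatorname{rank}(P-\lambda I)\le4\max_i\operatorname{rank}(P\Gamma_i-\Gamma_iP). \tag{18}$$

*Proof.* Let $s\ge1$ be the value of the left side. Adding a multiple of $I$ changes neither side, so we may assume that $\operatorname{rank}(P)=s$. The matrices $P$ with these properties form a constructible set of dimension less than $2ms$.

Fix such a $P$. Let $n_{\lambda,j}$ be the number of its Jordan blocks with eigenvalue $\lambda$ and size at least $j$. The matrices commuting with $P$ form a space of dimension $\sum n_{\lambda,j}^2$. Since $n_{\lambda,j}\le m-s$ and $\sum n_{\lambda,j}=m$, this dimension is at most $m(m-s)$.

The matrices of rank at most $s/4$ form a set of dimension at most $ms/2$. Hence the set of $\Gamma$ with $\operatorname{rank}(P\Gamma-\Gamma P)\le s/4$ has dimension at most $m^2-ms/2$.

It follows that the quadruples violating (18) for some $P$ with this $s$ lie in a set of dimension less than $2ms+4(m^2-ms/2)=4m^2$. Finitely many such sets cannot contain all integer quadruples. □

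If $P$ is real and the left side of (18) is less than $m/2$, then the minimizing $\lambda$ is real. Otherwise $\bar\lambda$ would have a second eigenspace of dimension greater than $m/2$.

### 4.2 Constructing the Tests

Let $\kappa=\lfloor10^{-5}r\rfloor$. If $\kappa=0$, Theorem 2 follows from Theorem 1. Otherwise choose $m\equiv r\pmod 2$ with $r/220-2<m\le r/220$, and put $p=(r-m)/2$. Then

$$p\ge109m,\qquad 115\kappa<m .$$

We apply Lemma 1 with $h=2p$ and $b=2m$. Thus $r=h+m$, and the half-width is $r+m\le2r$. Larger widths follow from (17). Constants in this section may depend on $r$.

This time we reduce from Partition [5]: given positive integers $a_1,\dots,a_K$, decide whether $\sum\pm a_k=0$ for some choice of signs. As before, $T=2^\ell$ with $\ell$ a large power of the input size.

Let $\nu=(K+1)p$, and define row and column sets

$$I_k=(k+2)p+(0,2m],\qquad J_k=(k+2)p+(4m,6m],\qquad k=0,\dots,K.$$

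Stage $k\ge1$ concerns the submatrix $D$ of $E$ with rows $I_{k-1}\cup I_k$ and columns $J_{k-1}\cup J_k$. We view $D$ as a $4\times4$ array of $m\times m$ blocks $D_{ij}$, and call its diagonal blocks $P,P',Q,Q'$. The block $Q$ of one stage is the block $P$ of the next.

A *test* is a $2m\times2m$ matrix of the form $R_1DR_2+R_0$, whose rank is intended to be at most $m$. An equation $F=0$ of size $m\times m$ is represented by the test $\operatorname{diag}(F,I_m)$. With $\Gamma_0=I$, stage $k$ has the following 23 tests.

1. The twelve equations $D_{ij}=0$ for $i\ne j$.
2. For $i=0,\dots,4$, the equation
$$[\,I\ \ {-\Gamma_i}\,]\begin{bmatrix}P&D_{12}\\D_{21}&P'\end{bmatrix}\begin{bmatrix}\Gamma_i\\I\end{bmatrix}=0,$$
and the corresponding equation for $Q,Q'$.
3. The branching test
$$[\,-I_{2m}\ \ I_{2m}\,]\,D\begin{bmatrix}I_{2m}\\I_{2m}\end{bmatrix}+\operatorname{diag}(-a_kI_m,\ a_kI_m).$$

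We also add the equation $P=0$ to the first stage and $Q=0$ to the last.

The $j$th test of stage $k$, where $j\le25$, is placed in the window of $N(E)$ with indices $kp+4(j+1)m+(0,2m]$. This defines the corresponding columns of $Y$ and $Z$ and the corresponding window of $C$. Everything else is set to zero.

For each index $s$ of a test, all rows and columns of its matrix $D$ lie strictly between $s$ and $s+h$. We can therefore make $Y$ and $Z$ admissible by putting $\varepsilon$ in rows $s$ and $s+h$ of every column $s$. Here $\varepsilon=T^{-c_r}$ for a large integer constant $c_r$. Let $M$ be given by Lemma 1 with $2^{-B}=\varepsilon$.

### 4.3 Proof of Theorem 2

Suppose first that there is a partition, with signed partial sums $\lambda_0=0,\lambda_1,\dots,\lambda_K=0$. Let $E$ equal $\lambda_kI_{2m}$ on $I_k\times J_k$, and zero elsewhere. Then every test has rank at most $m$.

We check that the entries $\varepsilon$ do not affect the $b$-band of $N(E)$. They contribute to $y_s^TE$ only if $s\bmod p\in(0,2m]$, and to $Ez_t$ only if $t\bmod p\in(4m,6m]$. These two sets of indices and the individual test windows are at distance greater than $b$ from each other. Hence the $b$-band of $N(E)$ consists exactly of the tests, with zeros elsewhere.

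Factor each test into two bounded matrices with $m$ columns, and stack the factors with zero rows in between. Their product $G$ has rank at most $m$. It agrees with $N(E)$ on the $b$-band, since the entries joining different tests lie outside this band. Lemma 1(a) gives a matrix $X$ of rank at most $r$ with $\|X-M\|_w\le T_0$, where now $T_0=O(K\sum a_k)$.

Conversely, suppose that $\operatorname{rank}(X)\le r+\kappa$ and $\|X-M\|_w\le T$. By Lemma 1(b), every test is within $O(\varepsilon T)$ of a matrix of rank at most $m+\kappa$.

We first treat exact rank bounds. Let $\mathcal Z$ be the set of real pairs $(D,a)$ for which the 23 tests, with $a$ in place of $a_k$, have rank at most $m+\kappa$. On $\mathcal Z$ the left side of every equation has rank at most $\kappa$. Items 1 and 2 then give

$$\operatorname{rank}(P\Gamma_i-\Gamma_iP')\le3\kappa,\qquad \operatorname{rank}(P-P')\le3\kappa,\qquad \operatorname{rank}(P\Gamma_i-\Gamma_iP)\le6\kappa .$$

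By Lemma 4 there is a real $\lambda$ with $\operatorname{rank}(P-\lambda I)\le24\kappa$, and so $\operatorname{rank}(P'-\lambda I)\le27\kappa$. The same holds for $Q,Q'$ with a number $\lambda'$. Thus $D-\operatorname{diag}(\lambda I_{2m},\lambda'I_{2m})$ has rank at most $12\kappa+2\cdot51\kappa=114\kappa$. The branching test now shows that

$$\operatorname{rank}\operatorname{diag}\big((\lambda'-\lambda-a)I_m,\ (\lambda'-\lambda+a)I_m\big)\le m+115\kappa<2m .$$

Hence $\lambda'-\lambda=\pm a$.

Let $\operatorname{med}(P)$ be the $\lceil m/2\rceil$th largest eigenvalue of $(P+P^T)/2$. This is a 1-Lipschitz function of $P$. On $\mathcal Z$ the number $\lambda$ is an eigenvalue of $(P+P^T)/2$ of multiplicity at least $m-48\kappa>m/2$. Therefore

$$\operatorname{med}(Q)-\operatorname{med}(P)=\pm a\qquad\text{on }\mathcal Z. \tag{19}$$

To pass to approximate rank bounds we use Hörmander's form of the Łojasiewicz inequality [8]. It states that if a real polynomial $f$ has a nonempty real zero set $\mathcal Z$, then there are positive constants $c_1,c_2,c_3$ such that

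$$\operatorname{dist}(\xi,\mathcal Z)\le c_1|f(\xi)|^{c_2}(1+\|\xi\|)^{c_3}\qquad\text{for all real }\xi .$$

Take $f$ to be the sum of the squares of all minors of order $m+\kappa+1$ of the 23 tests. This polynomial depends only on $r$. In every stage $f(D,a_k)\le\varepsilon T^{O(1)}$, so for large $c_r$ the pair $(D,a_k)$ is within $1/T$ of $\mathcal Z$. By (19), the difference $\operatorname{med}(Q)-\operatorname{med}(P)$ is within $3/T$ of $a_k$ or of $-a_k$.

The first $P$ and the last $Q$ are within $O(\varepsilon T)$ of matrices of rank at most $\kappa$, so their medians are at most $1/T$ in absolute value. Summing over the stages gives $|\sum\pm a_k|\le(3K+2)/T<1$. The sum is an integer, and hence zero.

Dividing $M$ by $T_0$ and choosing $\ell$ as in Section 3.4 completes the proof. □

### 4.4 Doubling the Rank

It remains to prove Proposition 1 and the algorithmic part of Corollary 1. The argument is an elementary instance of the idea, used for example in [11], of fitting the pieces of a pattern separately.

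Split the columns into consecutive groups of size $2w$. The observed entries of each group form a problem of constant size, and the optimal rank $r$ errors of these problems sum to at most $\operatorname{opt}_r(M)$.

For a fixed number of variables and fixed degree, one can decide a strict polynomial inequality and find a rational solution in polynomial time [2,15]. By bisection we obtain factors $U_k,V_k$ for group $k$ whose error is within $\tau/n$ of the infimum.

The groups $k$ and $k+2$ are observed in disjoint sets of rows. We can therefore stack the factors of all odd groups into one pair of factors with $r$ columns, filling the unused rows with zeros. Their product reproduces the local fits on the observed entries of the odd groups, and it vanishes on the even groups. Adding the corresponding matrix for the even groups proves Proposition 1. □

For (2), note that columns whose indices agree modulo $2w+1$ are observed in disjoint rows. Hence $M$ has an exact completion of rank at most $2w+1$, and larger ranks need not be considered. Run the above method for $r=1,\dots,2w+1$ with $\tau=\gamma\mu$, and compare the results with $X=0$. The best candidate is within a factor $2+\gamma$ of the optimum. This completes the proof of Corollary 1. □

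## 5 Conclusions and Future Work

In this paper we have shown that a band pattern does not make low rank approximation tractable. Unless P = NP, no polynomial time method, convex or not, has a useful relative error guarantee for all data when $w\ge r\ge3$. The reason is that large entries can turn the rank constraints on overlapping blocks into almost exact equations for the residuals. These equations can carry a computation from one end of the band to the other. For $w\ge2r$, a relative error guarantee requires extra rank proportional to $r$, and on a band of fixed width $r$ extra units suffice.

A limitation of the results is that the data have exponentially large dynamic range. They do not exclude additive guarantees of the form $\eta\|M\|_w^2$, running times polynomial in the magnitude of integer data, or good performance on well conditioned measurements such as those in [10]. Our constructions also place a typical row in at least four blocks. They say nothing about chains in which only consecutive blocks overlap.

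We have not treated ranks one and two. The constant in Theorem 2 has not been optimized, and it would be interesting to find the smallest factor between $1+10^{-5}$ and $2$ by which the rank must be increased.
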